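# Testing Simultaneous Diagonalizability with Estimated Eigenvectors in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Düker and Matteson derived chi-squared tests of whether possibly asymmetric matrices share all or some of their eigenvectors. Their theory keeps the dimension fixed, and their multi-sample and partial tests take the eigenvectors as known. We remove both restrictions for matrices estimated by sample means. A debiased Wald statistic retains a chi-squared approximation when the dimension and the number of matrices grow, under a fourth-moment condition and without a consistent covariance estimate. With consistent weights, it attains the power of an oracle once $n\delta^2/d\to\infty$, where $n$ is the sample size, $d$ the dimension and $\delta$ an eigenvalue separation. A matching lower bound shows that no test attains this power uniformly when the ratio stays bounded.

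## 1. Introduction

Common eigenvectors allow several multivariate systems to be compared one coordinate at a time. For autoregressive coefficients, transition matrices and directed networks, the matrices involved are asymmetric and often large.

Let $M=(M_1,\dots,M_p)$ be a tuple of real $d\times d$ matrices, with $d,p\ge2$. We consider the hypotheses

$$H_0:\ M_iV=VD_i \text{ for all } i, \text{ with } V\in\mathbb R^{d\times d}\text{ invertible and } D_i \text{ diagonal},$$

$$H_0^*:\ M_iV=VD_i \text{ for all } i, \text{ with } V\in\mathbb R^{d\times k}\text{ of rank } k \text{ and } D_i \text{ diagonal}.$$

Xu, Düker and Matteson (2021), henceforth XDM, proved a chi-squared limit for a commutator-based Wald statistic when $p=2$ and $d$ is fixed (their Proposition 3.2). Their results for general $p$ and for $H_0^*$ (Propositions 4.2 and 5.2) require the true $V$. They leave estimated eigenvectors and growing dimension open, and their Appendix A.3 suggests that their test needs $n$ of order $d^4$.

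For covariance matrices, the classical theory is due to Flury (1986) and Schott (1999). Tsukuda and Matsuura (2020) give a high-dimensional test for two Wishart matrices, and Agterberg (2026) studies common subspaces of symmetric low-rank matrices. Sturma, Drton and Leung (2022) test many polynomial constraints, and Chakraborty and Das (2026) approximate norms of U-statistics. These last two methods need a fixed-order unbiased kernel, which the commutator has but the equations of $H_0^*$ do not supply.

Our construction combines two established ideas. One is unbiased estimation of a squared norm (Bai and Saranadasa, 1996; Chen and Qin, 2010). The other is unbiased estimation of a Taylor polynomial around a pilot estimator (Nemirovski, 2000; Robins et al., 2008; Koltchinskii and Li, 2023). The role of the noise norm in such bias corrections is known from Koltchinskii and Zhilova (2021). Here the linear term vanishes under the null, and the remainder must be negligible relative to the quadratic term for any number of constraints.

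### 1.1 Main results

1. **Full hypothesis.** Theorem 3.1 extends the commutator test to growing $d$ and $p$, allowing repeated eigenvalues and singular noise covariance.
2. **Estimated eigenvectors.** Theorem 4.1 gives a test of $H_0^*$ that does not know $V$. For well-conditioned noise it has $(p-1)k(d-1)$ degrees of freedom, compared with $pk(d-1)$ for known $V$.
3. **Sharp threshold.** Theorems 5.1 and 5.2 show that $n\delta^2/d\to\infty$ is sufficient for oracle power and, in the worst case, necessary. This holds for bounded $p$, and in the partial problem for bounded $k$ and matrices of norm $O(\delta)$.

For norms and separations of order one, the tests therefore work for $d=o(n)$. The original statistic can fail as soon as $d^3/n\not\to0$.

### 1.2 Organization

Section 2 gives the assumptions and the statistic. Sections 3 and 4 treat $H_0$ and $H_0^*$, Section 5 treats power, and Section 6 concludes. The proofs are in Appendix A and rest on a generic result proved in Appendix B.

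## 2. Preliminaries

### 2.1 Notation

Let $\mathbb H=(\mathbb R^{d\times d})^p$ and $\bar d=d+\log p$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm between Euclidean spaces. For a tuple, $\|Z\|_\infty=\max_i\|Z_i\|$. These norms are also used for complex arguments. A prime denotes transposition, $\mathrm Df$ a derivative, and $(n)_s=n!/(n-s)!$.

For positive semidefinite $\Omega$, let $\operatorname{rk}(\Omega;\varepsilon)$ count the eigenvalues above $\varepsilon$. The truncated inverse $\Omega^+(\varepsilon)$ inverts these eigenvalues and sets the others to zero (Lütkepohl and Burda, 1997).

The constants $K\ge6$ and $\varepsilon>0$ and the level $\alpha\in(0,1)$ are fixed. Everything else may depend on $n$. The letters $C,c$ denote positive constants independent of $n,d,p,k$.

### 2.2 Assumptions

**Assumption 1.** The observations $X_1,\dots,X_n\in\mathbb H$ are i.i.d. with mean $M$ and covariance $\Sigma$. Moreover, $\|\Sigma\|\le K$, $\log(pd)=o(n)$, and
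$$\mathbb E\langle u,X_1-M\rangle^4\le K\langle u,\Sigma u\rangle^2\qquad\text{for all }u\in\mathbb H.$$

The $p$ components of an observation may be dependent. Choose a sequence $\tau\to0$ and put
$$\rho=\tau^{-1}\sqrt{\bar d/n}.$$

**Assumption 2.** A pilot $(\tilde M,S)$, independent of $X_1,\dots,X_n$, is available. Here $S$ is a positive semidefinite working covariance and $\|\tilde M-M\|_\infty=O_P(\rho\sqrt\tau)$.

**Remark 2.1.** The pilot can be computed from held-out data. A $1/4$-net of the sphere gives $\|Z\|_\infty\le2\max|x'Z_iy|$, with the maximum over at most $81^{\bar d}$ triples $(i,x,y)$; see Vershynin (2018, Chapter 4). For uniformly sub-Gaussian noise, a union bound shows that the mean of $n_0=\lceil\tau n\rceil=o(n)$ observations satisfies Assumption 2.

Under Assumption 1 alone, split $n_0=\lceil\max(\tau n,\bar d)\rceil$ observations into $\lceil\bar d\rceil$ blocks. Estimate each $x'M_iy$ by the median of its block means. By Chebyshev's inequality and independence, its error exceeds $t\sqrt{\bar d/n_0}$ with probability at most $(C/t)^{\bar d}$. A tuple minimizing the largest deviation from these medians then satisfies Assumption 2, and $n_0=o(n)$ if $\bar d=o(n)$. Compare Lugosi and Mendelson (2019).

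### 2.3 Debiasing and covariance estimation

Each test uses a vector of constraints $f$, determined by the pilot and analytic near $\tilde M$. Put
$$\tilde L=\mathrm Df(\tilde M),\qquad \tilde\Omega=\tilde LS\tilde L',\qquad r=\operatorname{rk}(\tilde\Omega;\varepsilon).$$
Choose $W$ with $r$ rows and $W'W=\tilde\Omega^+(\varepsilon)$, and set
$$J=W\tilde L,\qquad \Psi=J\Sigma J',\qquad \sigma^2=\operatorname{tr}\Psi^2.$$
Then $JSJ'=I_r$ and $\|W\|\le\varepsilon^{-1/2}$.

Let $f^{[m]}$ be the Taylor polynomial of $f$ at $\tilde M$ of degree $m=1+\lceil\log(pd)\rceil$, and let $F(Z)=|Wf^{[m]}(Z)|^2$ for $Z\in\mathbb H$. With $\sum^*$ denoting summation over distinct indices, define
$$U=\sum_{s=0}^{2m}\frac1{s!\,(n)_s}\sum\nolimits^*\mathrm D^sF(\tilde M)[X_{j_1}-\tilde M,\dots,X_{j_s}-\tilde M],\tag{2.1}$$
$$\hat\sigma^2=\frac1{4(n)_4}\sum\nolimits^*\big\langle J(X_{j_1}-X_{j_2}),J(X_{j_3}-X_{j_4})\big\rangle^2.$$
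The test statistic is
$$\Gamma=r+\frac{\sqrt r}{\hat\sigma}\,nU.\tag{2.2}$$
We reject when $\Gamma$ exceeds the $(1-\alpha)$-quantile of $\chi^2(r)$.

**Assumption 3.** We have $\mathbb P(r\ge1)\to1$, and one of the following holds.

- (a) $\|\Psi-I_r\|\to0$ in probability.
- (b) $r\to\infty$ in probability, and $\|\Psi\|\le K$ and $\operatorname{tr}\Psi\ge r/K$ with probability tending to one.

The bounds in (b) hold whenever $S/K\preceq\Sigma\preceq KS$. In particular, if $r\to\infty$, the choice $S=I$ works for every unknown $\Sigma$ with eigenvalues in $[1/K,K]$.

We write $\Gamma\stackrel{\mathcal D}{\approx}\chi^2(r,\nu)$ if the Kolmogorov distance between the law of $\Gamma$ given the pilot and the chi-squared law with noncentrality $\nu$ tends to zero in probability. For $\nu=0$, this implies that the rejection probability tends to $\alpha$.

## 3. Multi-sample test

### 3.1 Commutator-based test

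Let $\Gamma_1$ be the statistic (2.2) for
$$f(Z)=(\rho\sqrt p)^{-1}\big([Z_i,Z_j]\big)_{i<j}.$$
Here $f^{[m]}=f$, so $U$ is a U-statistic of order four. The derivative is $\mathrm Df(Z)=L_Z/\rho$, where
$$L_ZH=p^{-1/2}\big([H_i,Z_j]+[Z_i,H_j]\big)_{i<j}.$$

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Under $H_0$,*
$$\Gamma_1\stackrel{\mathcal D}{\approx}\chi^2(r).$$

No minimum eigenvalue gap, bound on $M$ or bound on the condition number of $V$ is imposed.

**Remark 3.1.** Let $\lambda_a\in\mathbb R^p$ collect the $a$th diagonal entries of $D_1,\dots,D_p$, and put $\delta_{ab}=|\lambda_a-\lambda_b|/\sqrt p$. In the eigenbasis, $L_M$ acts on the vector $x$ of $(a,b)$ entries as $p^{-1/2}(\lambda_a-\lambda_b)\wedge x$. This map has singular value $\delta_{ab}$ with multiplicity $p-1$.

Returning to the original basis changes singular values by a factor at most $\kappa^2$, where $\kappa=\|V\|\|V^{-1}\|$. Hence, for $S=I$ and with probability tending to one,
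$$r\ge(p-1)\,\#\{(a,b):\delta_{ab}\ge2\kappa^2\sqrt\varepsilon\rho\}.$$
When $\bar d=o(n)$, we may choose $\tau$ so that $\rho\to0$.

### 3.2 Error of the uncorrected statistic

Take $p=2$ and $d$ even. Let $M_1=\operatorname{blkdiag}(I_{d/2},0)$ be observed without error, and let $M_2=0$ be observed with standard Gaussian noise. Suppose $d\to\infty$ and $d^2=o(n)$.

The nonzero eigenvalues of the sample covariance of the commutator tend to one. For thresholds at most $1/2$, the statistic of XDM therefore equals, with probability tending to one, Hotelling's $T^2$ in dimension $r=d^2/2$. This has the law of $(n-1)\chi^2(r)/\chi^2(n-r)$ with independent numerator and denominator. Thus
$$\frac{T^2-r}{\sqrt{2r}}=\zeta_n+(1+o_P(1))\frac{d^3}{4n},\qquad \zeta_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$
Its size tends to one when $d^2\ll n\ll d^3$.

## 4. Partial test

### 4.1 Problem representation

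Let $1\le k\le d$. For a real unit vector $v$, put
$$\ell(Z,v)=\Big(\frac1p\sum_i|(I-vv')Z_iv|^2\Big)^{1/2}.$$
Let $\mathcal V_K$ be the set of $d\times k$ matrices with unit columns and singular values in $[1/K,K]$. Choose $\tilde V=(\tilde v_1,\dots,\tilde v_k)$ to minimize $\max_a\ell(\tilde M,\tilde v_a)$ over $\mathcal V_K$. All choices are made measurably.

Fix a column $v=\tilde v_a$ and complete it to an orthogonal matrix $(v,Q)$. Define
$$R(Z,u)=\big((Q'-uv')Z_i(v+Qu)\big)_{i\le p},\qquad u\in\mathbb R^{d-1}.$$
The kernel of $Q'-uv'$ is spanned by $v+Qu$. Hence $R(Z,u)=0$ exactly when $v+Qu$ is a common eigenvector of $Z$. This is the Riccati form of the eigenvector equation used by Stewart (1973).

Let $\Lambda=\partial_uR(\tilde M,0)$, with Moore–Penrose inverse $\Lambda^+$, and let the columns of $N$ be an orthonormal basis of $\operatorname{range}(\Lambda)^\perp$. Let $u(Z)$ be the limit of
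$$u\leftarrow u-\Lambda^+R(Z,u),\tag{4.1}$$
started at zero, and put $f_a(Z)=N'R(Z,u(Z))$.

Let $\Gamma_2$ be the statistic (2.2) for $f=(f_1,\dots,f_k)$. We reject outright if some $\Lambda$ is not injective, or if (4.1) does not define an analytic function near $\tilde M$.

### 4.2 Partial eigenvector test

The next assumption concerns a tuple $M^0$ satisfying $H_0^*$.

**Assumption 4.** Some matrix in $\mathcal V_K$ consists of common eigenvectors of $M^0$. The set $\mathcal E$ of all real unit common eigenvectors is finite, and for some $\delta>0$,
$$\ell(M^0,v)\ge\delta\operatorname{dist}(v,\mathcal E)\quad\text{for all unit }v,\tag{4.2}$$
$$\rho\big(\sqrt k+\|M^0\|_\infty/\delta\big)\le K\delta.\tag{4.3}$$

If $k$ and $\|M^0\|_\infty/\delta$ are bounded and $n\delta^2/\bar d\to\infty$, then (4.3) holds with $\rho=\delta$ and $K$ large. More than $k$ eigenvectors may be shared.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $M$ satisfies Assumption 4. Then*
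$$\Gamma_2\stackrel{\mathcal D}{\approx}\chi^2(r).$$
*If $S\succeq I/K$ and $\varepsilon<1/(4K^3)$, then $r=(p-1)k(d-1)$ with probability tending to one.*

In fixed dimension, neither splitting nor debiasing is needed, and the estimators can be as general as in XDM. The reduction in degrees of freedom is the familiar one for fitted parameters (Hansen, 1982).

**Proposition 4.1.** *Let $d,p,M$ be fixed. Suppose $M$ has exactly $k$ unit common eigenvectors up to sign, that they form a matrix in $\mathcal V_K$, and that (4.2) holds. Let $c(n)(A-M)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$ with $c(n)\to\infty$, and let $\hat\Sigma\succeq0$ be consistent.*

*Construct $f$ with $\tilde M=A$ and $S=\hat\Sigma$, and let $L$ be the value of $\tilde L$ when $\tilde M=M$. If $\varepsilon$ is not an eigenvalue of $L\Sigma L'$, then*
$$c(n)^2f(A)'\tilde\Omega^+(\varepsilon)f(A)\xrightarrow{\mathcal D}\chi^2\big(\operatorname{rk}(L\Sigma L';\varepsilon)\big).$$
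*For nonsingular $\Sigma$ and small $\varepsilon$, the rank is $(p-1)k(d-1)$.*

## 5. Power and optimality

Consider alternatives $M=M^0+H$ near a null tuple $M^0$. For $H_0$, let $\mathcal T=\ker L_{M^0}$. For $H_0^*$, with common eigenvectors $e_1,\dots,e_k$ and eigenvalues $\lambda_{ia}$, let $\mathcal T$ consist of those $H$ for which there are vectors $x_1,\dots,x_k$ with
$$H_ie_a+(M_i^0-\lambda_{ia}I)x_a\in\mathbb Re_a\qquad\text{for all }i,a.$$
In both cases $\mathcal T$ is the linearized null hypothesis. Put
$$r_0=\operatorname{codim}\mathcal T,\qquad \nu=n\min_{T\in\mathcal T}|\Sigma^{-1/2}(H-T)|^2.$$

With Gaussian data, an oracle who knows $M^0$ and $\Sigma$ has a statistic with law $\chi^2(r_0,\nu)$. Its test maximizes the minimum power over $H\in\Sigma\mathcal T^\perp$ with given $\nu$, by the Neyman–Pearson lemma for the uniform prior on that sphere.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, $\Sigma\succeq I/K$ and $\varepsilon<1/(4K^3)$. Consider either of the following cases.*

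1. *$\Gamma=\Gamma_1$, $M^0$ satisfies $H_0$, $L_{M^0}\ne0$ has smallest nonzero singular value $\delta\ge\rho$, and $\|S-\Sigma\|=o_P(1)$.*
2. *$\Gamma=\Gamma_2$, $M^0$ satisfies Assumption 4 with $\mathcal E=\{\pm e_1,\dots,\pm e_k\}$, and $\|\tilde L(S-\Sigma)\tilde L'\|=o_P(1)$.*

*If $n|H|^2=O(\sqrt{r_0})$ and $\|H\|_\infty=o(\rho)$, then $\mathbb P(r=r_0)\to1$ and*
$$\Gamma\stackrel{\mathcal D}{\approx}\chi^2(r_0,\nu).$$

For bounded $p$, the second condition on $H$ follows from the first. In case 2, only an $r_0\times r_0$ covariance must be estimated. For uniformly sub-Gaussian noise, a sample covariance from $n_1\gg r_0$ further observations suffices (Vershynin, 2018, Chapter 4). With bounded $p$ and $k$ and $d=o(n)$, an unknown and unstructured $\Sigma$ therefore costs nothing asymptotically in the partial test.

The next result shows that the separation condition cannot be weakened. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

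**Theorem 5.2.** *Let $p=2$, $X_j\sim\mathcal N(M,I)$, $d\to\infty$ and $n\delta^2=O(d)$. Fix $t>0$. Let $\mathcal C$ be either of the following classes of pairs with $\|M^0\|_\infty\le5\delta$.*

1. *For even $d$: pairs satisfying $H_0$ for which $L_{M^0}\neq0$ has all nonzero singular values at least $\delta$.*
2. *For odd $d$ and $k=1$: pairs with exactly one unit common eigenvector up to sign that satisfy (4.2).*

*There is $c>0$ with the following property. For all tests $\phi_n$ with $\limsup_n\sup_{M\in\mathcal C}\mathbb E_M\phi_n\le\alpha$, there are $M^0\in\mathcal C$ and $H\perp\mathcal T$ such that $r_0\to\infty$, $n|H|^2/\sqrt{2r_0}\to t$, and*
$$\limsup_n\mathbb E_{M^0+H}\phi_n\le\Phi(t-z_\alpha)-c.$$

The oracle power at these alternatives tends to $\Phi(t-z_\alpha)$. Theorem 5.1 applies with $\rho=\delta$ and a pilot of size $o(n)$ whenever $n\delta^2/d\to\infty$. Hence, as $d\to\infty$, **oracle power is uniformly attainable over either class if and only if $n\delta^2/d\to\infty$.**

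## 6. Conclusions

Both hypotheses can be tested with chi-squared critical values in growing dimension and without knowledge of the eigenvectors. The separation needed for oracle power is determined exactly over the classes of Theorem 5.2.

The growing-dimension results concern i.i.d. observations; general estimators are covered only by Proposition 4.1. We do not claim that the dependence on $k$ or $\|M^0\|_\infty/\delta$ in (4.3) is optimal, nor that the threshold is optimal for growing $p$. Efficient computation of the partial test and finite-sample performance remain to be studied.

## Appendix A: Proofs

The generic Theorem B.1 uses the following condition.

**(R)** There is a constant $K_1$ such that, with probability tending to one, $f$ extends holomorphically to the complex ball $\|Z-\tilde M\|_\infty<\rho/K_1$ and satisfies $\|\mathrm Df(Z)-\tilde L\|\le K_1$ there.

**Proof of Theorem 3.1.** For complex $Z$ and $H$,
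$$|L_ZH|^2\le\frac{8\|Z\|_\infty^2}{p}\sum_{i<j}(|H_i|^2+|H_j|^2)\le8\|Z\|_\infty^2|H|^2.\tag{A.1}$$
Since $L_Z$ is linear in $Z$, condition (R) holds. Under $H_0$ we have $f(M)=0$, so Theorem B.1 applies with $\mu=0$. ∎

For the partial test we need a deterministic lemma. A subscript $a$ marks objects built from $\tilde v_a$. Define
$$L^\circ H=\big(N_a'R_a(H,0)\big)_{a\le k}.$$

**Lemma A.1.** *Let $M^0$ satisfy Assumption 4 and put $\beta=\|\tilde M-M^0\|_\infty$. There are $c,C$, depending only on $K$, such that the following holds for $\beta<t\le c\rho$. The map $f$ is holomorphic on $\|Z-\tilde M\|_\infty<t$, satisfies $f(M^0)=0$, and obeys*
$$\|\mathrm Df(Z)-L^\circ\|\le Ct/\rho\tag{A.2}$$
*on that ball. The matrix $L^\circ$ has $(p-1)k(d-1)$ rows and all its singular values lie in $[1/K,K]$.*

**Proof.** Put $\omega=\|M^0\|_\infty$.

*Step 1: the Jacobian $\Lambda$.* Let $e\in\mathcal E$ and $x\perp e$. Apply (4.2) to $(e+sx)/|e+sx|$ and let $s\to0$. Since $\mathcal E$ is finite,
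$$\frac1p\sum_i\big|(I-ee')\{M_i^0-(e'M_i^0e)I\}x\big|^2\ge\delta^2|x|^2.\tag{A.3}$$
In particular, $\delta\le2\omega$.

The function $\ell(\cdot,v)$ is 1-Lipschitz for $\|\cdot\|_\infty$. By minimality, each column $v$ of $\tilde V$ has $\ell(\tilde M,v)\le\beta$, and so $\ell(M^0,v)\le2\beta$. Hence $|v-e|\le2\beta/\delta$ for some $e\in\mathcal E$.

Choose a rotation $O$ with $Oe=v$ and $\|O-I\|=|v-e|$. By (4.3), for small $c$,
$$\|O'\tilde M_iO-M_i^0\|\le\beta+4\omega\beta/\delta\le\delta/4.$$
The blocks of $\Lambda$ are $Q'\{\tilde M_i-(v'\tilde M_iv)I\}Q$. Comparison with (A.3) shows that $\Lambda$ is injective and $\|\Lambda^+\|\le2/(\delta\sqrt p)$.

*Step 2: the iteration.* Let $Z,u$ be complex, with $\|Z-\tilde M\|_\infty<t$ and $|u|\le8t/\delta$. Then
$$|R(Z,0)|\le2t\sqrt p,\qquad |\Lambda^+R(Z,0)|\le4t/\delta.$$
Put $\Delta=\partial_uR(Z,u)-\Lambda$. Differentiation gives
$$\|\Delta\|\le\sqrt p\,(2t+2\|Z\|_\infty|u|)\le C\sqrt p\,t\omega/\delta.$$
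By (4.3), for small $c$,
$$\|\Lambda^+\|\|\Delta\|\le Ct/\rho\le1/2.$$

The map in (4.1) has derivative $-\Lambda^+\Delta$. It is therefore a contraction of the ball $|u|\le8t/\delta$ into itself. Its iterates are polynomials in $Z$ and converge uniformly, so $u(Z)$ is holomorphic.

The vector $u_0=Q'e/(v'e)$ has norm at most $4\beta/\delta$ and satisfies $R(M^0,u_0)=0$. Uniqueness of the fixed point gives $u(M^0)=u_0$, and hence $f_a(M^0)=0$.

*Step 3: the derivative.* The function $R$ is linear in its first argument. Differentiating $\Lambda^+R(Z,u(Z))=0$ and using $N'\Lambda=0$ gives
$$\mathrm Df_a(Z)H=N'\{I-\Delta(I+\Lambda^+\Delta)^{-1}\Lambda^+\}R(H,u(Z)).$$
By (4.3), $|u(Z)|\le Ct/(\rho\sqrt k)\le1$. Also $|R(H,u)-R(H,0)|\le3|u||H|$ for $|u|\le1$. Therefore
$$|\mathrm Df_a(Z)H-N_a'R_a(H,0)|\le C\frac t\rho\big(|R_a(H,0)|+k^{-1/2}|H|\big).$$
Square and sum over $a$. Since
$$\sum_a|R_a(H,0)|^2\le\sum_i|H_i\tilde V|^2\le K^2|H|^2,$$
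we obtain (A.2).

Finally, $H\mapsto(H_i\tilde V)_i$ is onto and has singular values in $[1/K,K]$. The matrix $L^\circ$ is this map followed by a matrix with $(p-1)k(d-1)$ orthonormal rows. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 with $M^0=M$, so that $\beta=o_P(\rho)$. Taking $t=c\rho$ gives (R) and $f(M)=0$, and Theorem B.1 gives the approximation. Letting $t\downarrow\beta$ gives $\|\tilde L-L^\circ\|=o_P(1)$. If $S\succeq I/K$, then $\tilde\Omega\succeq I/(4K^3)$ with probability tending to one, which proves the rank statement. ∎

**Proof of Proposition 4.1.** Apply Lemma A.1 with $\rho$ a small constant. It gives
$$f(A)=(L^\circ+o_P(1))(A-M),\qquad \tilde L=L^\circ+o_P(1).$$
By Step 1 of its proof and $\tilde V\in\mathcal V_K$, the columns of $\tilde V$ converge to the $k$ eigenvectors up to order and sign.

Changing the order, the signs or the bases $Q,N$ multiplies $L^\circ$ on the left by an orthogonal matrix. The bases can be chosen continuously near the limit. Hence $O_n\tilde L\to L$ in probability for some orthogonal $O_n$, and $c(n)O_nf(A)\xrightarrow{\mathcal D}\mathcal N(0,L\Sigma L')$.

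The statistic is unchanged when $f$ is replaced by $O_nf$, and the truncated inverse is continuous at $L\Sigma L'$. Slutsky's theorem gives the limit. The rank statement follows from Lemma A.1. ∎

**Proof of Theorem 5.1.** We have $\|\tilde M-M^0\|_\infty=o_P(\rho)$. By (A.1) or Lemma A.1, condition (R) holds and $f(M^0)=0$ with probability tending to one. We first check that $r=r_0$, that Assumption 3(a) holds, and that $\mathcal T=\ker\mathrm Df(M^0)$.

In case 1 the last identity is the definition. By (A.1), $\tilde L$ has $r_0$ singular values at least $1-o_P(1)$, and all others are $o_P(1)$. Thus $\mathbb P(r=r_0)\to1$. Moreover, $\|\Psi-I\|\le\|S^{-1}\|\|S-\Sigma\|=o_P(1)$.

In case 2, the columns of $\tilde V$ are close to distinct eigendirections, because $\tilde V\in\mathcal V_K$. At $u=u(M^0)$,
$$\partial_uR(M^0,u)y=\big((Q'-uv')(M_i^0-\lambda_{ia}I)Qy\big)_i.$$
Thus $H\in\mathcal T$ exactly when $R(H,u)+\partial_uR(M^0,u)y=0$ is solvable for each $a$. Applying $\Lambda^+$ forces $y=\mathrm Du(M^0)H$, and applying $N'$ gives $\mathrm Df_a(M^0)H=0$. These two equations together are equivalent to the original one, so $\mathcal T=\ker\mathrm Df(M^0)$.

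Lemma A.1 now gives $r_0=(p-1)k(d-1)$ and $\tilde\Omega\succeq(K^{-3}-o_P(1))I$. Hence $\mathbb P(r=r_0)\to1$, and $\|\Psi-I\|\le\varepsilon^{-1}\|\tilde L(S-\Sigma)\tilde L'\|=o_P(1)$.

In both cases, (B.3) below shows that $\|W\mathrm Df-J\|=o_P(1)$ uniformly on the segment from $M^0$ to $M$. Therefore
$$\mu:=\sqrt nWf(M)=\sqrt nJH+o_P(\sqrt n|H|),\qquad \|J|_{\mathcal T}\|=o_P(1).$$

Let $P=\Sigma^{1/2}J'\Psi^{-1}J\Sigma^{1/2}$, and let $\Pi$ project orthogonally onto $(\Sigma^{-1/2}\mathcal T)^\perp$. These are orthogonal projections of equal rank, so
$$\|P-\Pi\|=\|P(I-\Pi)\|=o_P(1).$$
Since $|JH|^2=(1+o_P(1))|P\Sigma^{-1/2}H|^2$, it follows that $|\mu|^2=\nu+o_P(\sqrt{r_0})$.

Finally, $\sigma^2/r\to1$ in probability, and the $\chi^2(r,\nu)$ distribution function is $C/\sqrt r$-Lipschitz in $\nu$. Theorem B.1 completes the proof. ∎

**Proof of Theorem 5.2.** We use Gaussian priors on the alternative, as in Ingster and Suslina (2003), together with a prior on the null that leaves $\mathcal T$ uncertain. By sufficiency, $\phi_n$ may be taken to depend only on the sample mean $A$.

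*Step 1: the null prior.* Put $s=d/2$ in case 1 and $s=d-1$ in case 2. Let $B$ be $s\times s$ with independent $\mathcal N(0,1/(100s))$ entries. Then $\|B\|\le1/4$ with probability tending to one. We check that on this event the pairs below belong to $\mathcal C$.

In case 1, take
$$M_1^0=4\delta P_B,\qquad M_2^0=0,\qquad P_B=\begin{pmatrix}I&B\\0&0\end{pmatrix}.$$
The matrix $P_B$ is conjugate to $\operatorname{blkdiag}(I,0)$ by a matrix whose norm and inverse norm are at most $5/4$. The nonzero singular values of $L_{M^0}$ are therefore at least $4\delta(4/5)^4/\sqrt2>\delta$, and $r_0=2s^2$.

Let $\mathbb F\subset\mathbb H$ be the coordinate subspace of the second matrix. Define linear maps from and into $\mathbb F$ by
$$\mathcal R_BY=[P_B,Y],\qquad \mathcal G_BY=\begin{pmatrix}Y&YB\\0&0\end{pmatrix}.$$

In case 2, $s$ is even, so there are anticommuting symmetric orthogonal $s\times s$ matrices $P_1,P_2$. Take
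$$M_1^0=4\delta\operatorname{blkdiag}(0,P_1+B),\qquad M_2^0=4\delta\operatorname{blkdiag}(0,P_2).$$
Since $\|aP_1+bP_2\|^2=a^2+b^2$, every unit $y$ satisfies $\sum_i(y'P_iy)^2\le1$. Hence $\sum_i|(P_i-\lambda_iI)y|^2\ge|y|^2$ for all $y$ and all real $\lambda_1,\lambda_2$. For a unit vector $v=(x,y)\in\mathbb R\times\mathbb R^s$, this gives
$$\ell(M^0,v)\ge3\delta|y|/\sqrt2\ge\delta\operatorname{dist}(v,\{\pm(1,0)\}).$$
Here $r_0=s$. Let $\mathbb F$ be the coordinate subspace of the two lower-left columns $(c_1,c_2)$, and define
$$\mathcal R_B(c_1,c_2)=c_1-(P_1+B)P_2c_2,\qquad \mathcal G_By=((P_1+B)y,P_2y).$$

In both cases $M^0$ has no component in $\mathbb F$, the row space of $\mathcal R_B$ is $\mathcal T^\perp\subset\mathbb F$, and $\mathcal R_B\mathcal G_B=0$. Let $\Pi$ project orthogonally onto this row space. Its rank is $r_0$ for every $B$.

*Step 2: a second posterior draw.* Generate $A$ under the null prior, and write $\mathbb E_0$ for expectation. Let $B^*$ be a conditionally independent copy of $B$ given $A$, with projection $\Pi^*$. The component $A_{\mathbb F}\sim\mathcal N(0,I/n)$ is independent of $(B,B^*)$.

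The entries of $B$ are independent Gaussians under the posterior, with variance $(100s+16n\delta^2)^{-1}\ge c/s$. Thus $|B-B^*|^2\ge cs$ with probability tending to one.

The quantity $|\mathcal R_B\mathcal G_{B^*}|^2$ equals $s|B-B^*|^2$ in case 1 and $|B-B^*|^2$ in case 2. Both maps have bounded operator norm when $\|B\|,\|B^*\|\le1/4$, and
$$\mathcal R_B\mathcal G_{B^*}=\mathcal R_B(\Pi-\Pi^*)\mathcal G_{B^*}.$$
It follows that $|\Pi-\Pi^*|^2\ge cr_0$. So, for some $c_1>0$ and with probability tending to one,
$$0\le\varrho:=\operatorname{tr}(\Pi\Pi^*)/r_0\le1-c_1.\tag{A.4}$$

*Step 3: the average power.* Given $B$, draw $H\sim\mathcal N(0,a\Pi/n)$ with $a=t\sqrt{2/r_0}$. The likelihood ratio given $B$ is $\mathcal L$, where
$$\log\mathcal L=\frac{an|\Pi A_{\mathbb F}|^2}{2(1+a)}-\frac{r_0}2\log(1+a)=t\zeta-\frac{t^2}2+o_P(1),\qquad \zeta=\frac{n|\Pi A_{\mathbb F}|^2-r_0}{\sqrt{2r_0}}.$$
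Define $\mathcal L^*$ and $\zeta^*$ in the same way from $B^*$. By exchangeability, the average power is $\mathbb E_0\phi_n\bar{\mathcal L}$, where $\bar{\mathcal L}=(\mathcal L+\mathcal L^*)/2$. With $\gamma=\exp(tz_\alpha-t^2/2)$,
$$\mathbb E_0\phi_n\bar{\mathcal L}\le\gamma\mathbb E_0\phi_n+\mathbb E_0(\bar{\mathcal L}-\gamma)_+\le\gamma\alpha+1-\mathbb E_0\min(\bar{\mathcal L},\gamma)+o(1).$$

Each fixed linear combination of $\Pi$ and $\Pi^*$ has bounded norm and rank at most $2r_0$. Diagonalization and Lyapunov's theorem show that, given $(B,B^*)$, the pair $(\zeta,\zeta^*)$ is asymptotically standard bivariate normal with correlation $\varrho$.

By (A.4), the upper limit of the average power is at most $\max_{0\le\varrho\le1-c_1}\pi(\varrho)$, where
$$\pi(\varrho)=\gamma\alpha+1-\mathbb E\min\Big\{\tfrac12\big(e^{tZ-t^2/2}+e^{tZ^*-t^2/2}\big),\gamma\Big\}$$
and $(Z,Z^*)$ has that normal law.

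The function $\pi$ is continuous, and $\pi(1)=\Phi(t-z_\alpha)$. Concavity of $\min(\cdot,\gamma)$ gives $\pi(\varrho)\le\pi(1)$. The inequality is strict for $\varrho<1$, because $Z>z_\alpha>Z^*$ then has positive probability. The maximum is therefore at most $\Phi(t-z_\alpha)-c$.

The prior gives mass tending to one to alternatives with $M^0\in\mathcal C$ and $|n|H|^2/\sqrt{2r_0}-t|\le r_0^{-1/4}$. One of these has power at most the average plus $o(1)$. ∎

## Appendix B: Debiased Wald test

**Theorem B.1.** *Suppose Assumptions 1–3 and (R) hold. Put $\mu=\sqrt nWf(M)$ and $Y_j=J(X_j-M)$. Then*
$$nU=|\mu|^2+\frac2{\sqrt n}\sum_j\langle\mu,Y_j\rangle+\frac1{n-1}\sum_{j\ne l}\langle Y_j,Y_l\rangle+O_P\big(\sqrt\tau(\sqrt r+|\mu|)\big).\tag{B.1}$$
*If $|\mu|^2=O_P(\sqrt r)$, then $\Gamma\stackrel{\mathcal D}{\approx}\chi^2(r,|\mu|^2\sqrt r/\sigma)$. If $|\mu|^2/\sqrt r\to\infty$ in probability, the rejection probability tends to one.*

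The following lemma explains why the relevant dimension is $\bar d$ and not $pd^2$.

**Lemma B.1.** *Let $g(Z)=T(Z^{\otimes s})$ with $s\ge2$, where $T:\mathbb H^{\otimes s}\to\mathbb R^r$ is linear and its rows are symmetric tensors. If $\|\mathrm Dg(Z)\|\le b\|Z\|_\infty^{s-1}$ for all complex $Z$, then*
$$s!\,\|T\|^2\le b^2\{C(\bar d+s)\}^{s-1}.$$

**Proof.** Let the tuple $G$ have independent standard complex Gaussian entries. The net bound of Remark 2.1, applied to real and imaginary parts, gives
$$\mathbb P\big(\|G\|_\infty>C(\sqrt{\bar d}+x)\big)\le e^{-x^2},\qquad x\ge0.$$
Hence $\mathbb E\|G\|_\infty^{2j}\le\{C(\bar d+j)\}^j$.

For a real symmetric tensor $\theta$ of order $j$, orthogonality of monomials gives $\mathbb E|\langle\theta,G^{\otimes j}\rangle|^2=j!\,|\theta|^2$. Apply this to each partial derivative of $w'g$, where $w$ is a real unit vector. Summing gives
$$s\cdot s!\,|T'w|^2=\mathbb E|\mathrm D(w'g)(G)|^2\le b^2\,\mathbb E\|G\|_\infty^{2s-2}.$$
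Maximize over $w$. ∎

**Proof of Theorem B.1.** Put
$$h=Wf,\qquad g=Wf^{[m]},\qquad \rho_1=\rho/K_1,\qquad b=K_1\varepsilon^{-1/2}.$$
By Assumption 2, $\eta:=\|M-\tilde M\|_\infty/\rho_1=O_P(\sqrt\tau)$. Condition on the pilot, and work on the event that the bounds in (R) hold, $\eta\le1/4$, $r\ge1$, $\|\Psi\|\le K$ and $\operatorname{tr}\Psi\ge r/K$. Its probability tends to one. For large $n$ we have $4m\le n$, and always $m\le2\bar d$.

*Step 1: truncation error.* Write $h(\tilde M+Z)=\sum_sh_s(Z)$ in homogeneous parts. Cauchy's estimate for $z\mapsto\mathrm Dh(\tilde M+zZ)-J$ gives
$$\|\mathrm Dh_s(Z)\|\le b(\|Z\|_\infty/\rho_1)^{s-1},\qquad s\ge2.\tag{B.2}$$
Summing shows that, for $\|Z-\tilde M\|_\infty\le\rho_1/2$,
$$\max\{\|\mathrm Dh(Z)-J\|,\|\mathrm Dg(Z)-J\|\}\le2b\|Z-\tilde M\|_\infty/\rho_1.\tag{B.3}$$

Use $sh_s(Z)=\mathrm Dh_s(Z)Z$, $|Z|\le\sqrt{pd}\,\|Z\|_\infty$ and $\bar d\le pd\le e^{m-1}$. Then (B.2) yields
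$$\sqrt n\,|h(M)-g(M)|\le2b\sqrt{npd}\,\rho_1\eta^{m+1}\le C\frac{\eta^2}\tau(e\eta)^{m-1}=O_P(\sqrt\tau).\tag{B.4}$$

*Step 2: coefficients at the true mean.* Write $g(M+Z)=\sum_{s=0}^mT_s(Z^{\otimes s})$, with symmetric rows, and put $\Theta_s=T_s(\Sigma^{1/2})^{\otimes s}$. By (B.3), $\|T_1-J\|\le2b\eta$, so $\|\Theta_1\|\le C$.

On the complex ball of radius $\rho_1/4$ about $M$, (B.3) bounds $\|\mathrm Dg-J\|$ by $b$. Cauchy's estimate therefore verifies the hypothesis of Lemma B.1 for the part of degree $s\ge2$, with constant $b(4/\rho_1)^{s-1}$. Since $\sqrt{\bar d}/\rho=\tau\sqrt n$,
$$\sqrt{s!}\,\|\Theta_s\|\le C(C\tau\sqrt n)^{s-1},\qquad1\le s\le m.\tag{B.5}$$

*Step 3: the expansion.* The statistic (2.1) is symmetric in the observations and affine in each of them. It equals $F(x)$ when all observations equal $x$. By polarization these properties determine it uniquely, so the center $\tilde M$ in (2.1) may be replaced by $M$.

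With $\xi_j=X_j-M$, this gives $U=\sum_{s,t=0}^mU_{s,t}$, where
$$U_{s,t}=\frac1{(n)_{s+t}}\sum\nolimits^*\big\langle T_s(\xi_{j_1}\otimes\dots\otimes\xi_{j_s}),\,T_t(\xi_{j_{s+1}}\otimes\dots\otimes\xi_{j_{s+t}})\big\rangle.$$
Summands with different index sets are uncorrelated, and symmetrizing a tensor does not increase its norm. Hence, for $s+t\ge1$,
$$\mathbb EU_{s,t}^2\le\binom n{s+t}^{-1}|\Theta_s'\Theta_t|^2\le(4/n)^{s+t}s!\,t!\,|\Theta_s'\Theta_t|^2.\tag{B.6}$$

The matrix $\Theta_s'\Theta_t$ has rank at most $r$, so $|\Theta_s'\Theta_t|\le\sqrt r\,\|\Theta_s\|\|\Theta_t\|$. Also $|\Theta_0'\Theta_t|\le|T_0|\|\Theta_t\|$. By (B.5), for $s,t\ge1$,
$$\|nU_{s,t}\|_{L^2}\le C\sqrt r\,(C\tau)^{s+t-2},\qquad \|nU_{0,t}\|_{L^2}\le C\sqrt n\,|T_0|(C\tau)^{t-1}.$$
Summing geometric series, the terms with $\max(s,t)\ge2$ contribute at most $C\tau(\sqrt r+\sqrt n|T_0|)$ in $L^2$.

In the remaining four terms, replace $T_1$ by $J$. By the calculation in (B.6), this costs at most $C\eta(\sqrt r+\sqrt n|T_0|)$ in $L^2$. Finally, replace $\sqrt nT_0$ by $\mu$ using (B.4). This proves (B.1).

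*Step 4: the limit law.* On our event, $r/K^2\le\sigma^2\le K^2r$. Assumption 1, followed by Minkowski's inequality in an eigenbasis of $\Psi$, gives
$$\mathbb E\langle Y_1,Y_2\rangle^4\le K\,\mathbb E(Y_1'\Psi Y_1)^2\le K^2\sigma^4.$$
The statistic $\hat\sigma^2$ is an unbiased U-statistic of order four, so its variance is at most $C\sigma^4/n$. Thus $\hat\sigma/\sigma\to1$ in probability.

Suppose $|\mu|^2=O_P(\sqrt r)$. It suffices to consider deterministic sequences of pilot values that satisfy the assumed bounds and limits. Passing to subsequences, we may assume that $r\to\infty$ or that $r$ is constant.

If $r\to\infty$, we use Theorem 1 of Hall (1984). Let $q$ be a symmetric kernel with $\mathbb E[q(Y_1,Y_2)\mid Y_1]=0$, and put $q^*(x,y)=\mathbb Eq(Y_1,x)q(Y_1,y)$. The theorem states that the standardized sum $\sum_{j<l}q(Y_j,Y_l)$ is asymptotically standard normal if
$$\frac{\mathbb Eq^*(Y_1,Y_2)^2+n^{-1}\mathbb Eq(Y_1,Y_2)^4}{\{\mathbb Eq(Y_1,Y_2)^2\}^2}\to0.$$
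For $q(x,y)=\langle x,y\rangle$, this ratio is at most $\operatorname{tr}\Psi^4/\sigma^4+K^2/n\le C/r+K^2/n$. The linear term of (B.1) is $O_P(|\mu|)=o_P(\sqrt r)$. Therefore
$$\frac{\Gamma-r}{\sqrt{2r}}-\frac{|\mu|^2}{\sqrt2\,\sigma}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
A $\chi^2(r,|\mu|^2\sqrt r/\sigma)$ variable satisfies the same relation.

If $r$ is constant, Assumption 3(a) applies and $\Psi\to I_r$. The law of large numbers and (B.1) give
$$\Gamma=\Big|\mu+n^{-1/2}\sum_jY_j\Big|^2+o_P(1),$$
and Lyapunov's theorem gives the required law. In both cases the limits are continuous, so the convergence holds in Kolmogorov distance.

Finally, if $|\mu|^2/\sqrt r\to\infty$, then (B.1) gives $nU/|\mu|^2\to1$ in probability. Hence $(\Gamma-r)/\sqrt r\to\infty$, while the critical value is $r+O(\sqrt r)$. ∎
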